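# Exact error exponents for the iterative learning of short and fast programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teytaud proved that an iterative algorithm converges almost surely to programs with the best compromise between size and expected running time, if its iid examples are noise-free and are labelled by a program of finite expected time. We show that this algorithm can be arbitrarily slow, and we replace it. The new algorithm allows any label noise, provided that some program of finite expected time has the least possible error. Fix any computable, nondecreasing, unbounded $\omega$. For large $m$, the $m$-th output is optimal with probability at least $1-e^{-m/\omega(m)}$, and the $m$-th iteration takes at most $\omega(m)$ steps. We find the exact error exponent for every distribution, and show that it is optimal among consistent learners up to the way ties are broken. Finite expected time cannot be replaced by a sublinear moment condition.

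## 1 Introduction

Genetic programming (GP) looks for programs that fit examples and are also short and fast. Teytaud [15] modelled it by iterative algorithms, which read one example and propose one program in each round, in the manner of identification in the limit [7]. His main result [15, Theorem 2] concerns algorithm 1, where $c$ is a criterion combining time and size.

**Algorithm 1** The empirical rule of [15].

> **for** $m=1,2,\dots$ **do**
> 1. Read the example $(x_m,y_m)$.
> 2. Among the programs fitting all the examples so far, output one that minimizes $c(\text{average time on the examples},\text{size})$.

Suppose that the examples are iid and that $y=f(x)$ for a program $f$ of finite expected time. The theorem says that, almost surely, the outputs eventually make no error and their criterion tends to the best possible value. It gives no rate, and it does not apply when an input can receive two labels. Each iteration also simulates programs on the whole sample.

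We insert one operation: the sample is first rounded to a small table with integer multiplicities.

**Algorithm 2** The rounded rule (defined precisely in section 4).

> **for** $m=1,2,\dots$ **do**
> 1. Read the first bits of $(x_m,y_m)$ and update the counts of the small examples.
> 2. Round the frequencies to a common denominator, and delete the rare examples.
> 3. Output an optimal program for the rounded distribution.

In [15], the convergence rate and the cost of one iteration are singled out as the two measures of complexity of an iterative algorithm. We address both, and also the hypotheses.

- **How fast is the convergence?** Algorithm 1 can be arbitrarily slow (theorem 1). Under the same hypotheses, algorithm 2 fails with probability at most $e^{-m/\omega(m)}$ for large $m$, for any prescribed computable nondecreasing $\omega\to\infty$. We also compute its exponent for every distribution (theorem 2). This exponent is optimal up to tie-breaking, and on one explicit task no consistent learner has an exponential rate (theorem 3).
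- **What does an iteration cost?** For large $m$, $\omega(m)$ steps and $\omega(m)\log m$ memory cells suffice (theorem 2).
- **Which hypotheses are needed?** Noise is allowed, as long as some program of finite expected time has the least possible error (theorem 2). A sublinear moment of the time is not enough (theorem 4).
- **Can the outputs settle on one program?** For criteria such as $(1+\text{time})\,2^{\text{size}}$, they can if all optimal programs have a moment of order $p>1$ (corollary 2). With a first moment only, no learner guarantees it (theorem 4).

The closest work besides [15] is as follows. Gelly et al. [5] obtain consistency and control of program length by penalization. Papazov and Flammarion [14] identify time-bounded functions in the limit from noise-free data. Neither optimizes expected running time. Rates $e^{-o(m)}$ were recently established for agnostic classification [8], and for countable classes in which the best risk is attained [9, 10]. Those results concern bounded losses and the order of the rate. Here the running time is unbounded, candidate programs may not halt, and we determine the exponent itself.

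Several of our tools are known. The lower bound on exponents is Bahadur's change of measure [1]; in general statistical models it need not be attainable [12]. The upper bound follows the method of types [4]. Exact recovery of rational parameters goes back to Cover [2], and rounding is used to stabilize estimates in [11]. Rare, very large values are a known obstacle to comparing means [3, 6], and the contrast between $p=1$ and $p>1$ is due, for tests on a mean, to Dembo and Peres [3]. Our contribution is a single rounding that handles noise and heavy tails with no loss in the exponent, together with lower bounds realized by actual Turing machines.

## 2 Framework and notations

**Programs.** As in [15], programs are Turing machines, identified with integers. They read their binary input from left to right, at most one bit per step, and may halt before its end. We write $t_g(x)$ for the running time of $g$ on $x$, which is infinite if $g$ does not halt, and $|g|$ for the size of $g$. The programs of size at most $b$ form a finite list, computable from $b$.

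**Criterion.** The function $c:[0,\infty)\times\mathbb N\to\mathbb R$ is nondecreasing in both variables, and
$$\lim_{a\to\infty}c(a,0)=\lim_{b\to\infty}c(0,b)=\infty .$$
It is continuous in $a$, and inequalities between its values at rational points are decidable. These last two properties are also used in the proof of [15, Theorem 2]. We set $c(\infty,b)=\infty$.

**Tasks.** A *task* is a probability distribution $P$ on examples $z=(x,y)\in\mathbb N^2$. It is *noise-free* if each input has at most one label of positive probability.

A program $g$ is *correct* for $P$ if, for every input $x$ of positive probability, $g$ halts on $x$ and $P(x,g(x))\ge P(x,y)$ for all $y$. Equivalently, $g$ has the least error probability among all functions. For a noise-free task, this means zero error.

The task is *solvable* if some correct program has $\mathbb E_Pt_g<\infty$. Let
$$J_P(g)=c(\mathbb E_Pt_g,|g|),\qquad J^*(P)=\min_{g\text{ correct for }P}J_P(g).$$
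For solvable $P$, the set $\mathrm{Opt}(P)$ of correct programs attaining $J^*(P)$ is finite and nonempty, because $J_P(g)\ge c(0,|g|)$.

**Selection rules.** Let $\mathcal Q$ be the set of tasks with finite support and rational weights. A *selection rule* $s$ chooses a program $s(Q)\in\mathrm{Opt}(Q)$ for each $Q\in\mathcal Q$. Two rules differ only in how they break ties.

The rule that takes the least optimal program is computable, by the search of [15]. Build a lookup table $h$ correct for $Q$, and find integers $a,b$ such that $c(a,0)$ and $c(0,b)$ exceed $J_Q(h)$. Let $q$ be the least positive weight of $Q$. An optimal program has size below $b$ and runs for fewer than $a/q$ steps on each input of $Q$. Finitely many bounded simulations therefore suffice.

**Learners.** A *learner* is any sequence of maps, possibly randomized and not necessarily computable, from the first $m$ examples to a program $f_m$. We write $\Pr_P$ for probabilities when the examples are iid with law $P$. The learner is *consistent on $P$* if $\Pr_P(f_m\in\mathrm{Opt}(P))\to1$.

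Only finitely many programs have $J_P\le J^*(P)+1$. Teytaud's theorem therefore says exactly this: on every noise-free solvable task, the outputs of algorithm 1 almost surely lie in $\mathrm{Opt}(P)$ from some point on.

Finally, let $D(Q\|P)=\sum_zQ(z)\log(Q(z)/P(z))$, with natural logarithms. For a set $G$ of programs, let
$$I_s(P,G)=\inf\{D(Q\|P):\ Q\in\mathcal Q,\ s(Q)\in G\}\in[0,\infty].$$
Inequalities between measures are meant pointwise.

Section 3 treats algorithm 1, and section 4 treats algorithm 2. Section 5 gives the implementation and the lower bounds.

## 3 Standard case: the empirical rule

One long example can make an incorrect shortcut look optimal. For $L\ge1$ and $i\in\{0,1\}$, let $e_{L,i}$ be the example with binary input $1^L0i$ and label $i$. We call $L$ its *level*. A fixed program $g_0$ answers all these examples in time at most $CL$, for a constant $C$.

For $\ell\ge1$, let $h_\ell$ be a program that answers as $g_0$ does up to level $\ell$, and outputs $0$ as soon as it has read $\ell+1$ initial ones. Its time on these examples is bounded by a constant $K_\ell$. Fix an integer $A_\ell\ge\ell$ such that $c(A_\ell,0)>c(K_\ell,|h_\ell|)$.

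**Lemma 1 (Shortcuts).** *Let $L>\ell$. Let $Q\in\mathcal Q$ be supported on $e_{L,0}$ and on examples of level at most $\ell$, with $L\,Q(e_{L,0})\ge A_\ell$. Then every $g\in\mathrm{Opt}(Q)$ is wrong on $e_{L,1}$.*

**Proof:** The program $h_\ell$ is correct for $Q$. So $c(\mathbb E_Qt_g,0)\le c(K_\ell,|h_\ell|)$, and $\mathbb E_Qt_g<A_\ell$. Hence $g$ takes fewer than $L$ steps on $1^L00$. It outputs $0$ without seeing the last bit, and does the same on $1^L01$. □

**Theorem 1 (No rate for the empirical rule).** *For every criterion and every sequence $\varepsilon_m\to0$, there is a noise-free solvable task on which algorithm 1, however it breaks ties, outputs an incorrect program with probability at least $\varepsilon_m$ for infinitely many $m$.*

**Proof:** Put $L_1=m_1=1$. For $j\ge2$, let $a_j=A_{L_{j-1}}$ and choose $m_j>m_{j-1}$ with $\varepsilon_{m_j}\le2^{-j-2}/a_j$. Set
$$L_j=a_jm_j,\qquad p_j=2^{-j}/L_j,\qquad p_1=1-\sum_{j\ge2}p_j .$$
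Give probability $p_j/2$ to each of $e_{L_j,0}$ and $e_{L_j,1}$. The task is solvable because $\sum p_jL_j<\infty$.

For $j\ge2$, the levels from $L_j$ upwards have total probability at most $1/(2m_j)$. Consider the event that exactly one of the first $m_j$ examples is $e_{L_j,0}$ and all the others have level at most $L_{j-1}$. Its probability is at least
$$m_j\,\frac{p_j}2\Big(1-\frac1{2m_j}\Big)^{m_j-1}\ge\frac{2^{-j-2}}{a_j}\ge\varepsilon_{m_j}.$$
On this event, lemma 1 applies to the empirical distribution, so the output is wrong on $e_{L_j,1}$. □

## 4 Iterative algorithms

For $k\ge10$, let
$$W_k=\{0,\dots,k-1\}^2,\qquad N_k=k^{k^2+1},\qquad M_k=(N_k+1)^{k^2}.$$

**Definition 1 (Rounding).** *Let $R\in\mathcal Q$ and $u=R(W_k^c)$. Let $n$ be the least integer in $[k,N_k]$ such that, for every $z\in W_k$, the number $nR(z)$ is within $1/k$ of an integer $v(z)$. An example $z\in W_k$ is* kept *if $v(z)>nu+1/2$. Put*
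$$\lambda=\frac1n\sum_{z\text{ kept}}v(z).$$
*The task $\rho_k(R)$ gives weight $v(z)/(n\lambda)$ to each kept example. If nothing is kept, it is the point mass at $(0,0)$.*

The integer $n$ exists by Dirichlet's theorem: for any $d$ real numbers, some integer $1\le q\le k^d$ multiplies them all to within $1/k$ of integers. Apply it to the $k^2$ numbers $kR(z)$, and take $kq$. Since $0\le v(z)\le N_k$, the map $\rho_k$ takes at most $M_k$ values.

Fix a computable, nondecreasing, unbounded $\omega:\mathbb N\to\mathbb N$. A *schedule* consists of integers $k_m$ and sets $S_m\subseteq\{1,\dots,m\}$, chosen independently of the data, such that
$$k_m\to\infty,\qquad \#S_m/m\to1,\qquad M_{k_m}\le\min\{\omega(m),\sqrt m\}\ \text{ for large }m. \tag{1}$$
Let $R_m$ be the empirical distribution of the examples indexed by $S_m$. Apart from finitely many arbitrary initial outputs, algorithm 2 is
$$f_m=s\big(\rho_{k_m}(R_m)\big).$$

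**Theorem 2 (Main result).** *For every selection rule $s$ and every schedule, algorithm 2 has properties (i) and (ii).*

*(i) For every solvable task $P$, noisy or not, and all sufficiently large $m$,*
$$\Pr\nolimits_P(f_m\notin\mathrm{Opt}(P))\le e^{-m/\omega(m)}. \tag{2}$$
*Almost surely, $f_m\in\mathrm{Opt}(P)$ for large $m$. If $P\in\mathcal Q$, then almost surely $f_m=s(P)$ for large $m$.*

*(ii) For every task $P$ and every set $G$ of programs,*
$$\lim_{m\to\infty}-\frac1m\log\Pr\nolimits_P(f_m\in G)=I_s(P,G). \tag{3}$$

*(iii) If $s$ is computable, then for a suitable schedule algorithm 2 runs on a multitape Turing machine which, for large $m$ and whatever the data, uses at most $\omega(m)$ steps and $\omega(m)\log m$ work cells at iteration $m$.*

The *error exponent* is obtained from (3) by taking for $G$ the complement of $\mathrm{Opt}(P)$. Part (iii) is proved in section 5. For (i) and (ii) we need three lemmas.

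Say that $R$ is *$k$-close* to $P$ if $|R(A)-P(A)|\le1/(kN_k)$ for $A=W_k^c$ and for every singleton $A\subseteq W_k$.

**Lemma 2 (Properties of the rounding).** *Let $Q=\rho_k(R)$.*

*(a) $R\ge(1-1/k)\lambda Q$. Moreover, $\lambda\ge R(F)-\#F\,(u+1/k)$ for every $F\subseteq W_k$.*

*(b) If $R$ is $k$-close to $P$ and $\lambda>0$, then $P\ge(1-2/k)\lambda Q$, and every program correct for $P$ is correct for $Q$.*

*(c) If $R$ is $k$-close to a task $P\in\mathcal Q$ that is supported in $W_k$ and has a common denominator $d<k/2$, then $Q=P$.*

**Proof:** (a) A kept $z$ has $v(z)\ge1$, so $nR(z)\ge v(z)-1/k\ge(1-1/k)v(z)$. This is the first claim. A kept $z$ contributes at least $R(z)-1/k$ to $\lambda$. Any other $z\in W_k$ has $R(z)\le u+(1/2+1/k)/n\le u+1/k$. Summing over $F$ gives the second claim.

(b) Since $n\le N_k$, closeness gives
$$|nP(z)-v(z)|\le2/k\qquad(z\in W_k). \tag{4}$$
The first claim follows as in (a).

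Let $g$ be correct for $P$ and let $z=(x,y)$ be kept. Then $P(z)>0$. So $g$ halts on $x$, and $z'=(x,g(x))$ satisfies $P(z')\ge P(z)$. Consequently
$$nP(z')\ge v(z)-2/k>nP(W_k^c)+1/2-3/k>nP(W_k^c),$$
which forces $z'\in W_k$. By (4), $v(z')\ge v(z)-4/k$. Both are integers, so $v(z')\ge v(z)$. Thus $z'$ is kept and $Q(z')\ge Q(z)$. Labels that are not kept have weight zero, so $g$ is correct for $Q$.

(c) The number $nP(z)$ is a multiple of $1/d$, and $1/d>2/k$. So (4) gives $v(z)=nP(z)$. Also $nu\le1/k$, so exactly the examples with $v(z)\ge1$ are kept. □

In (b), integrality preserves exact ties between labels. This is why we need no gap between the most probable label and the others.

**Lemma 3 (Stability).** *Let $P$ be solvable and let $Q_j\in\mathcal Q$ converge pointwise to $P$. If $g_j$ is correct for $Q_j$ and $\limsup_jJ_{Q_j}(g_j)\le J^*(P)$, then $g_j\in\mathrm{Opt}(P)$ for large $j$.*

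**Proof:** The numbers $c(0,|g_j|)$ are bounded, so $g_j$ takes finitely many values. Let $g$ be taken infinitely often, and restrict to those indices.

An input $x$ of positive probability under $P$ has positive probability under $Q_j$ for large $j$. So $g$ halts on $x$, and the inequalities $Q_j(x,g(x))\ge Q_j(x,y)$ pass to the limit. Hence $g$ is correct for $P$.

Fatou's lemma gives $\mathbb E_Pt_g\le\liminf_j\mathbb E_{Q_j}t_g$, and the right side is finite because $c(a,0)\to\infty$. By monotonicity and continuity of $c$, we get $J_P(g)\le J^*(P)$. □

**Lemma 4 (Change of measure, after [1]).** *Consider any learner, any task $P$, any $Q\in\mathcal Q$ and any set $G$. If $\Pr_Q(f_m\in G)\ge\eta>0$ along an infinite set of indices $m$, then along this set*
$$\limsup-\frac1m\log\Pr\nolimits_P(f_m\in G)\le D(Q\|P).$$

**Proof:** We may assume $D=D(Q\|P)<\infty$. Fix $\varepsilon>0$. Under $Q$, the law of large numbers gives $\prod_{i\le m}P(z_i)/Q(z_i)\ge e^{-m(D+\varepsilon)}$ with probability $1-o(1)$. Hence $\Pr_P(f_m\in G)\ge(\eta-o(1))e^{-m(D+\varepsilon)}$. □

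**Proof of theorem 2 (i) and (ii):** Replacing $\omega(m)$ by $\min\{\omega(m),\lfloor\sqrt m\rfloor\}$ only strengthens the claims, so assume $\omega(m)\le\sqrt m$. At iteration $m$, write $k=k_m$ and $m'=\#S_m$.

*Step 1.* Let $P$ be solvable. Take any sequence of tasks $R^{(j)}\in\mathcal Q$ such that $R^{(j)}$ is $k^{(j)}$-close to $P$, with $k^{(j)}\to\infty$. Let $Q_j$ and $\lambda_j$ be given by the corresponding roundings.

By lemma 2(a), $\liminf\lambda_j\ge P(F)$ for every finite $F$, so $\liminf\lambda_j\ge1$. By lemma 2(b),
$$Q_j\le(1+o(1))P, \tag{5}$$
with a factor independent of the example. Since both are probability distributions, $Q_j\to P$.

*Step 2.* Fix $g^*\in\mathrm{Opt}(P)$. For large $j$, it is correct for $Q_j$ by lemma 2(b). By (5), $\mathbb E_{Q_j}t_{g^*}\le(1+o(1))\mathbb E_Pt_{g^*}$. Thus $\limsup J^*(Q_j)\le J^*(P)$, and lemma 3 gives $s(Q_j)\in\mathrm{Opt}(P)$ for large $j$.

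The sequence was arbitrary. Hence there is $k_0(P)$ such that $s(\rho_k(R))\in\mathrm{Opt}(P)$ whenever $k\ge k_0(P)$ and $R$ is $k$-close to $P$.

*Step 3.* We have $M_k\ge2(kN_k)^2\ge2(k^2+1)$. For large $m$, we also have $m'\ge m/2$ and $M_k\le\omega(m)$. Hoeffding's inequality then gives
$$\Pr\nolimits_P(R_m\text{ is not }k\text{-close to }P)\le2(k^2+1)e^{-2m'/(kN_k)^2}\le\omega(m)e^{-2m/\omega(m)}\le e^{-m/\omega(m)}.$$
With step 2, this proves (2). The bounds are summable, so the Borel–Cantelli lemma and lemma 2(c) give the rest of (i).

*Step 4.* Now let $P$ be arbitrary, and fix $\delta\in(0,1/2)$ and $\Gamma>0$. We show that the rounded task accounts for most of the sample, outside an event of very small probability.

A union bound over subsets of $S_m$ gives $\Pr_P(R_m(A)\ge a)\le(2P(A)^a)^{m'}$ for every set $A$ and every $a>0$. Choose a finite nonempty $F$ with $2P(F^c)^{\delta/4}\le e^{-\Gamma}$. For large $m$, we have $F\subseteq W_k$ and $2P(W_k^c)^{\delta/(4\#F)}\le e^{-\Gamma}$.

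Outside an event of probability at most $2e^{-\Gamma m'}$, we therefore have $R_m(F)\ge1-\delta/4$ and $u\le\delta/(4\#F)$. Lemma 2(a) then gives $\lambda\ge1-\delta/2-\#F/k$ and, for large $m$,
$$R_m\ge(1-\delta)\,\rho_k(R_m). \tag{6}$$

*Step 5.* Let $H(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$. We claim that, for each $Q\in\mathcal Q$,
$$\Pr\nolimits_P\big(R_m\ge(1-\delta)Q\big)\le\exp\big(-m'[(1-\delta)D(Q\|P)-H(\delta)]\big). \tag{7}$$
If $D(Q\|P)=\infty$, the event has probability zero. Otherwise, define on the support of $P$
$$\psi(z)=\log\Big(1+\frac{(1-\delta)Q(z)}{\delta P(z)}\Big)\ge0 .$$
Then $\mathbb E_Pe^\psi=1/\delta$. On the event in (7),
$$\mathbb E_{R_m}\psi\ge(1-\delta)\mathbb E_Q\psi\ge(1-\delta)\Big(D(Q\|P)+\log\frac{1-\delta}\delta\Big).$$
Markov's inequality for $\exp(m'\mathbb E_{R_m}\psi)$, whose mean is $\delta^{-m'}$, gives (7).

*Step 6.* Use (6), and sum (7) over the values $Q$ of $\rho_k$ with $s(Q)\in G$. There are at most $M_k\le\sqrt m$ of them. For large $m$,
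$$\Pr\nolimits_P(f_m\in G)\le2e^{-\Gamma m'}+\sqrt m\,\exp\big(-m'[(1-\delta)I_s(P,G)-H(\delta)]\big).$$
Let $m\to\infty$, and then $\Gamma\to\infty$ and $\delta\to0$. The lower limit in (3) is at least $I_s(P,G)$.

*Step 7.* If $Q\in\mathcal Q$ and $s(Q)\in G$, then $\Pr_Q(f_m\in G)\to1$ by (i). By lemma 4, the upper limit in (3) is at most $D(Q\|P)$. Take the infimum over $Q$. □

**Corollary 1 (Exponential convergence).** *Let $P$ be noise-free and solvable. If some $g^*\in\mathrm{Opt}(P)$ has $\mathbb E_Pe^{\theta t_{g^*}}<\infty$ for some $\theta>0$, then the error exponent of algorithm 2 on $P$ is positive.*

**Proof:** Otherwise there are $Q_j\in\mathcal Q$ with $D(Q_j\|P)\to0$ and $s(Q_j)\notin\mathrm{Opt}(P)$. By Pinsker's inequality, $Q_j\to P$. For large $j$, the support of $Q_j$ lies in that of $P$, so $g^*$ is correct for $Q_j$. For all small $\theta>0$, Jensen's inequality gives
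$$\theta\,\mathbb E_{Q_j}t_{g^*}\le D(Q_j\|P)+\log\mathbb E_Pe^{\theta t_{g^*}}.$$
Divide by $\theta$, let $j\to\infty$, and then let $\theta\to0$. We get $\limsup\mathbb E_{Q_j}t_{g^*}\le\mathbb E_Pt_{g^*}$, hence $\limsup J^*(Q_j)\le J^*(P)$. This contradicts lemma 3. □

Both algorithms may keep alternating between optimal programs. A variant of algorithm 2 avoids this under a slightly stronger moment condition.

**Corollary 2 (Convergence to one program).** *Suppose that $c$ is locally Lipschitz in $a$ and takes computable rational values at rational points. There is a computable learner that satisfies (2) on every solvable task $P$ and has the following property. If, for some $p>1$, every $g\in\mathrm{Opt}(P)$ has $\mathbb E_Pt_g^p<\infty$, then almost surely its output is eventually the least element of $\mathrm{Opt}(P)$.*

**Proof:** Use a computable schedule and let $Q=\rho_k(R_m)$. Put
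$$\varepsilon=1-(1-2/k)\lambda,\qquad \tau=1/\lceil\log_2(2/\varepsilon)\rceil .$$
Lemma 2(a) gives $(1-1/k)\lambda\le1$, so $0<\varepsilon\le1$. Output the least program $g$ that is correct for $Q$ and has $J_Q(g)\le J^*(Q)+\tau$. The search of section 2, with its bound raised by $1$, finds it.

Along any sequence as in step 1, $\varepsilon\to0$ and $\tau\to0$. By step 2 and lemma 3, both the output and $s(Q)$ eventually lie in $\mathrm{Opt}(P)$.

Now assume the moment condition. The measure $P-(1-\varepsilon)Q$ is nonnegative, is at most $P$, and has mass $\varepsilon$. For $g\in\mathrm{Opt}(P)$, Hölder's inequality gives
$$0\le\mathbb E_Pt_g-(1-\varepsilon)\mathbb E_Qt_g\le\varepsilon^{1-1/p}(\mathbb E_Pt_g^p)^{1/p}.$$
Thus $|J_Q(g)-J^*(P)|=O(\varepsilon^{1-1/p})=o(\tau)$ on the finite set $\mathrm{Opt}(P)$, which contains $s(Q)$. So every element of $\mathrm{Opt}(P)$ is eventually eligible, and the least one is output. Step 3 turns both statements into the claimed probabilistic ones. □

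## 5 Complexity

We first bound the cost of an iteration. The learner is a multitape machine. At iteration $m$, the numbers $x_m$ and $y_m$ appear with end marks on two read-only tapes, and need not be read entirely.

**Proof of theorem 2 (iii):** Again assume $\omega(m)\le\sqrt m$.

*Step 1.* Divide the iterations into epochs. Epoch $r\ge1$ consists of $2^r$ batches of $r$ iterations. In epoch $r$ we have $m\ge2^{r-1}$, and all counts have $O(r)$ bits.

*Step 2.* For each $k$ we define a subroutine, *unit $k$*. It holds a table of $s$ on the possible values of $\rho_k$. At each iteration it reads $O(\log k)$ bits, and writes in a buffer either the example, if it is in $W_k$, or the symbol "outside".

During the next batch, while filling a second buffer, it processes the first. It counts each of the $k^2+1$ symbols, adds these counts to its running totals, computes the rounding, and consults its table.

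The rounding requires comparisons between integer combinations of the totals. Their number and their coefficients are bounded in terms of $k$ alone. Processing a batch therefore takes $r$ times a computable function of $k$. This work is spread evenly over the batch, and its result is released at the end.

Hence there is a computable increasing $B$, with $B(k)\ge M_k$, such that unit $k$ uses at most $B(k)$ steps per iteration, printing included, and at most $B(k)r$ cells.

*Step 3.* A scheduler runs for one step per epoch. For $k=10,11,\dots$, it does the following:

- it prepares the table and the clock of unit $k$;
- it finds $r$ with $\omega(2^{r-1})\ge kB(k)$;
- it idles for $r+k$ steps, and then starts unit $k$ at the beginning of an epoch, which we call $r_k$.

Thus $r_{k+1}\ge r_k+k$, and $\omega(m)\ge kB(k)$ once unit $k$ has started.

Unit $k$ runs in the epochs $r_k\le r<r_{k+2}$, and supplies the outputs in the epochs $r_{k+1}\le r<r_{k+2}$. At most two units run at once, so three sets of tapes can be reused in turn. If $k$ is the latest unit started, an iteration uses $O(B(k))$ steps and $O(B(k)\log m)$ cells, scheduler included. For large $k$, these are within the claimed bounds.

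*Step 4.* Let $k=k_m$ be the unit supplying $f_m$, and let $S_m$ index the examples behind its last released result. Neither depends on the data. The set $S_m$ omits at most $r_k2^{r_k}$ initial examples and at most $2r=O(\log m)$ recent ones. Moreover,
$$m\ge(r_{k+1}-1)2^{r_{k+1}-1}\ge r_k2^{r_k+k-1}.$$
The omitted fraction tends to zero, so (1) holds. □

**Remark 1.** No constant can replace $\omega$ in the time bound, since only finitely many programs could then be printed. There is also no conflict with the lower bound on simulation in [15, Theorem 3]. The simulations are still performed, when the tables are built, but their cost is spread over many iterations.

We turn to lower bounds. They hold for all learners, computable or not.

**Theorem 3 (Optimality of the rates).**

*(a) If a learner satisfies $\Pr_Q(f_m=s(Q))\to1$ for all $Q\in\mathcal Q$, then for all $P$ and $G$,*
$$\limsup_m-\tfrac1m\log\Pr\nolimits_P(f_m\in G)\le I_s(P,G).$$

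*(b) If a learner is consistent on all $Q\in\mathcal Q$, there is a selection rule $s$ such that, for all $P$ and $G$,*
$$\liminf_m-\tfrac1m\log\Pr\nolimits_P(f_m\in G)\le I_s(P,G).$$
*If it is consistent only on the noise-free tasks of $\mathcal Q$, the same holds for noise-free $P$.*

*(c) Let $P(e_{L,i})$ be proportional to $L^{-3}$. This task is noise-free and solvable. Every learner consistent on the noise-free tasks of $\mathcal Q$ has $\Pr_P(f_m\text{ is incorrect})=e^{-o(m)}$.*

By (b) and (3), every consistent learner is matched or beaten in exponent, on all tasks at once, by algorithm 2 with a suitable, possibly noncomputable, way of breaking ties. By (c), the function $\omega$ in (2) cannot be replaced by a constant, even one that depends on the task.

**Proof:** Part (a) follows from lemma 4, applied to each $Q$ with $s(Q)\in G$.

For (b), each $\mathrm{Opt}(Q)$ is finite. So we can choose $s(Q)\in\mathrm{Opt}(Q)$ with $\limsup_m\Pr_Q(f_m=s(Q))>0$, and apply lemma 4 along a subsequence. If $P$ is noise-free, only noise-free $Q$ have $D(Q\|P)<\infty$.

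For (c), solvability follows from $\sum L\cdot L^{-3}<\infty$. Let $P_\ell\in\mathcal Q$ be $P$ conditioned on level at most $\ell$. For $L>A_\ell$, let $Q$ be the mixture of the point mass at $e_{L,0}$, with weight $A_\ell/L$, and of $P_\ell$.

By lemma 1, no element of $\mathrm{Opt}(Q)$ is correct for $P$. By convexity,
$$D(Q\|P)\le-\log P(\text{level}\le\ell)+\frac{A_\ell}L\log\frac1{P(e_{L,0})}.$$
Taking first $\ell$ and then $L$ large makes this arbitrarily small. Lemma 4 concludes. □

It remains to show that the moment conditions in theorem 2 and corollary 2 are needed. Both proofs repeatedly alter a task after the learner has adapted to it.

**Lemma 5 (Limit task).** *Let $1=m_0<m_1<\cdots$. For $j\ge1$, let $P_j=(1-\delta_j)P_{j-1}+\delta_j\nu_j$, where $P_0$ and the $\nu_j$ are tasks and $0\le\delta_j\le2^{-j}/m_{j-1}$. Suppose that $\Pr_{P_j}(f_{m_j}\in G_j)\ge1-2^{-j}$. Then $P_j$ converges to a task $P$ whose support is the union of their supports. Almost surely under $P$, $f_{m_j}\in G_j$ for large $j$.*

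**Proof:** The sequence is Cauchy in total variation, and its limit is within $\sum_{i>j}\delta_i\le2^{-j}/m_j$ of $P_j$. So $\Pr_P(f_{m_j}\notin G_j)\le2^{1-j}$, and the Borel–Cantelli lemma applies. The claim on supports follows from $\prod(1-\delta_j)>0$. □

**Theorem 4 (The moment conditions).** *Consider any learner that is consistent on all noise-free solvable tasks.*

*(a) Let $\varphi\ge0$ be nondecreasing, with $\varphi(t)=o(t)$. There is a noise-free task, having a correct program $g$ with $\mathbb E\varphi(t_g)<\infty$, on which almost surely infinitely many outputs are incorrect.*

*(b) Suppose that $c(a,b)=(1+a)\gamma(b)$, with $\gamma$ positive, nondecreasing and unbounded. There is a noise-free solvable task on which almost surely the output changes infinitely often.*

The choice $\gamma(b)=2^b$ is equivalent to minimizing size plus $\log_2(1+\text{time})$, in the spirit of Levin [13]. Both (b) and corollary 2 apply to it.

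**Proof of (a):** Let $L_0=1$, and let $P_0$ be the point mass at $e_{1,0}$. At stage $j$, let $\nu_j$ be uniform on $\{e_{L_j,0},e_{L_{j-1},1}\}$ and let $\delta_j=2A_{L_{j-1}}/L_j$. Here $L_j>L_{j-1}$ is chosen so large that
$$\delta_j\le2^{-j}/m_{j-1}\qquad\text{and}\qquad\delta_j\varphi(CL_j)\le2^{-j}.$$
Define $P_j$ as in lemma 5, and let $G_j$ be the set of programs wrong on $e_{L_j,1}$. Lemma 1 gives $\mathrm{Opt}(P_j)\subseteq G_j$, so consistency provides $m_j$.

The limit task gives positive probability to every $e_{L_j,1}$. So almost surely $f_{m_j}$ is incorrect for large $j$. Yet $g_0$ is correct, and $\mathbb E\varphi(t_{g_0})\le\varphi(C)+1$. □

**Proof of (b):** We find two groups of programs that can be made to overtake each other forever.

*Step 1 (the support).* Let $e^0_{L,i}$ and $e^1_{L,i}$ be obtained from $e_{L,i}$ by prefixing its input with $10$ and with $11$, respectively. Some program $g_1$ answers all of them in time at most $C_1L$.

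Choose $b_0$ such that $\gamma(b)>2C_1\gamma(|g_1|)$ for $b>b_0$. Choose $\ell\ge1$ such that every program of size at most $b_0$ that halts on the infinite input $111\cdots$ does so within $\ell$ steps.

Let $Z$ contain all these examples except the $e^1_{L,1}$ with $L>\ell$. All tasks below have support $Z$, so they have the same set $\mathcal C$ of correct programs. Three facts hold.

- Every $g\in\mathcal C$ takes at least $L$ steps on $e^0_{L,0}$, since it must see the last bit.
- Every $g\in\mathcal C$ with $|g|\le b_0$ takes at least $L$ steps on $e^1_{L,0}$. Otherwise it would halt on $111\cdots$, hence within $\ell$ steps, and would answer $e^1_{\ell,0}$ and $e^1_{\ell,1}$ alike.
- Some $h\in\mathcal C$ takes bounded time on the $e^1_{L,0}$, by a shortcut, and time $O(L)$ on the $e^0_{L,0}$.

*Step 2 (two limiting costs).* By diagonal extraction, restrict $L$ to a sequence tending to infinity along which, for all $g\in\mathcal C$, the limits
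$$\alpha_g=\lim\frac{\gamma(|g|)\,t_g(e^1_{L,0})}L,\qquad\beta_g=\lim\frac{\gamma(|g|)\,t_g(e^0_{L,0})}L$$
exist in $[0,\infty]$. For $0<\theta<1$, put
$$V(\theta)=\min_{g\in\mathcal C}\big(\theta\alpha_g+(1-\theta)\beta_g\big)\le C_1\gamma(|g_1|).$$
Since $\beta_g\ge\gamma(|g|)$, the function $V$ is locally a minimum of finitely many affine functions.

It is not affine. Indeed, a minimizer $g$ at $\theta=1/2$ has $\gamma(|g|)\le2C_1\gamma(|g_1|)$, so $|g|\le b_0$ and $\alpha_g>0$. The line of $g$ lies above $V$ and touches it at $1/2$. If $V$ were affine, it would equal this line and tend to $\alpha_g$ as $\theta\to1$. But $V(\theta)\le(1-\theta)\beta_h\to0$.

*Step 3 (the two groups).* Fix $\theta$ at which the slope changes, and write $V=V(\theta)$. The set $\mathcal H$ of minimizers at $\theta$ is finite. On it, $\alpha$ and $\beta$ are finite, $\alpha$ is not constant, and a larger $\alpha$ means a smaller $\beta$.

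Let $\mathcal H^+$ be the part of $\mathcal H$ where $\alpha$ is largest, and let $\mathcal H^-$ be the rest. There are $\kappa,\eta>0$ such that
$$\alpha_g-\alpha_{g'}\ge\kappa\quad\text{and}\quad\beta_{g'}-\beta_g\ge\kappa\qquad(g\in\mathcal H^+,\ g'\in\mathcal H^-),$$
$$\theta\alpha_g+(1-\theta)\beta_g\ge V+2\eta\qquad(g\in\mathcal C\setminus\mathcal H).$$

*Step 4 (pushes).* An *$\alpha$-push of strength $\sigma$* mixes a task with the point mass at $e^1_{L,0}$, given weight $\sigma/L$. As $L\to\infty$, the new value of $J(g)$ tends to the old value plus $\sigma\alpha_g$. A *$\beta$-push* uses $e^0_{L,0}$ and adds $\sigma\beta_g$. Put
$$\Delta(P)=\min_{\mathcal H^+}J_P-\min_{\mathcal H^-}J_P .$$
In the limit $L\to\infty$, an $\alpha$-push raises $\Delta$ by at least $\kappa\sigma$, and a $\beta$-push lowers it by at least $\kappa\sigma$. Both effects are continuous in $\sigma$.

*Step 5 (the initial task).* Take a task with support $Z$ whose weights decrease so fast that $K=\max_{\mathcal H}J$ is finite. Put
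$$K'=K+2+\frac{K+4}\kappa\max_{g\in\mathcal H}(\alpha_g+\beta_g),$$
and fix $\sigma$ with $\sigma\eta>K'+1$. Apply together an $\alpha$-push of strength $\sigma\theta$ and a $\beta$-push of strength $\sigma(1-\theta)$. For large $L$, the resulting task $P_0$ satisfies
$$|\Delta(P_0)|\le K+1,\qquad J_{P_0}\le\sigma V+K+1\text{ on }\mathcal H,\qquad J_{P_0}\ge\sigma(V+\eta)\text{ on }\mathcal C\setminus\mathcal H .$$
The last condition needs checking for only finitely many programs, because $J(g)\ge\gamma(|g|)$.

*Step 6 (alternation).* Obtain $P_j$ from $P_{j-1}$ by one push whose limiting effect brings $\Delta$ to $(-1)^j2^{-j}$. By step 4, its strength is at most $(|\Delta(P_{j-1})|+2^{-j})/\kappa$. Take $L$ so large that:

- the values of $J$ on $\mathcal H$ are within $2^{-j-2}$ of their limits;
- the weight $\delta_j$ of the push is at most $2^{-j}/m_{j-1}$ and at most $2^{-j}/(\sigma(V+\eta))$.

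Then $\Delta(P_j)$ is within $2^{-j-1}$ of $(-1)^j2^{-j}$, and the strengths sum to at most $(K+4)/\kappa$. So $J_{P_j}\le\sigma V+K'$ on $\mathcal H$. On $\mathcal C\setminus\mathcal H$, the inequality $J_{P_j}\ge(1-\delta_j)J_{P_{j-1}}$ gives
$$J_{P_j}\ge\sigma(V+\eta)-1>\sigma V+K'.$$
Thus $P_j$ is solvable, and $\mathrm{Opt}(P_j)$ lies in $\mathcal H^-$ for even $j$ and in $\mathcal H^+$ for odd $j$. Consistency provides $m_j$ for $G_j=\mathrm{Opt}(P_j)$.

The limit task of lemma 5 has support $Z$, and is solvable by Fatou's lemma. On it, the outputs $f_{m_j}$ almost surely end up alternating between the disjoint sets $\mathcal H^+$ and $\mathcal H^-$. □

## 6 Conclusion

Rounding the sample before optimizing strengthens Teytaud's theorem in three ways.

- **Hypothesis.** Labels may be noisy. It is enough that some program of finite expected time has the least possible error, and no sublinear moment can replace this expectation.
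- **Rate.** A convergence that can be arbitrarily slow is replaced by the bound $e^{-m/\omega(m)}$. The error exponent is known for every task and is optimal up to tie-breaking.
- **Cost.** For large $m$, an iteration takes at most $\omega(m)$ steps, where the computable function $\omega$ may grow as slowly as we wish.

For GP, theorem 1 identifies a weakness of fitnesses based on average running time: one expensive test case can favor an incorrect shortcut. Theorem 2 removes this weakness in the limit. Like the result of [15], it is asymptotic. The point from which (2) holds depends on the task and can be enormous, and we do not claim a practical algorithm.

Two questions remain open: whether one computable learner can achieve both (3) and the conclusion of corollary 2, and whether theorem 4(b) holds for additive criteria such as $c(a,b)=a+b$.
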